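# Semi-Splittable Routing Games with Affine Costs and the Number of their Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of routing games concerns the uniqueness of the equilibrium. Uniqueness fails in semi-splittable games, where each player routes an integer number of indivisible connections. Yet on a three-link network, Altman and Touati found at most four equilibria, whatever the demand. We ask how many there can be on an arbitrary network, for increasing affine link costs common to all players. We show that a strict equilibrium is determined by the parities of the players' link flows. Suppose that $k$ players share an acyclic source-destination network with $r$ independent cycles, and that all connection sizes are integer multiples of the smallest one. Then the largest possible number of strict equilibria is exactly $2^{(k-1)r}$, on every such network. With equal sizes and two routes per player, the maximum has order $2^k$, against $2^k/\sqrt k$ for unsplittable traffic. Two players with equal sizes and two routes each never have more than four equilibria, ties included. For equal sizes we also bound the distance to the splittable equilibrium, independently of costs and demands.

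## I. Introduction

One of the first things asked of a routing game is whether its equilibrium is unique. When it is not, one would like to know how many equilibria there are, and whether this number is governed by the costs, the demands or the topology.

We use the classification of [1]. In framework **F1** the players are infinitesimal. In **F2** finitely many players split their traffic freely [2], [3]. With increasing affine costs, both have unique equilibrium link loads. In **F3**, the congestion games of Rosenthal [4], each player picks one route. In the semi-splittable framework **F4**, each player distributes several indivisible connections among its routes. These games are also called integer-splittable [5], [6].

Altman and Touati [1] studied **F3** and **F4** on a load balancing triangle with linear costs. In **F3** the number of equilibrium flows can be made arbitrarily large through the choice of costs and demand. In **F4** they found at most four equilibria, although the strategy sets grow with the demand. We ask what lies behind this number, and what replaces it on other networks.

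The closest earlier results treat special strategy sets. Todd [7] studied the multiplicity of integer equilibria in a single linear Cournot market. Harks and Timmermans [8] bounded the distance between integer and splittable equilibria on parallel links, and Harks [9] extended this to polymatroids. Their bounds allow player-specific affine costs, and they yield cost-independent estimates of the number of equilibria by counting the integer points of a box. They do not cover general networks. For **F3** with two routes per player, the maximum number of strict equilibria follows from Spink's theorem on quadratic Boolean functions [10]. We know of no earlier bound for **F4** on general networks that is independent of the demands.

We consider increasing affine costs that are the same for all players. Our first result is that uniqueness survives within each parity class: two strict equilibria whose link flows agree modulo 2 are equal. The proof combines Rosen's summation of equilibrium conditions [11] with the parity argument familiar from lattice convexity [12]. When all connection sizes are multiples of the smallest one, the parities of one smallest player can be ignored. The resulting bound is attained on every acyclic network with a common source and destination, for suitable sizes, costs and demands.

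For equal sizes and two routes per player, we attain this bound up to a constant factor with only two connections per player. This exceeds Spink's bound for **F3** by a factor of order $\sqrt k$. Finally, for equal sizes, we prove cost-independent proximity to the splittable equilibrium on every network. Unlike in [8] and [9], the distance can be exponential in the size of the network.

Section II gives the model. Section III proves the upper bounds, Section IV gives the constructions, and Section V treats the splittable limit. The three longer proofs are in the Appendix.

## II. Model and Notations

There are $k$ players and a finite set of links.

- Player $i$ may use an acyclic directed subnetwork $G_i=(V_i,E_i)$, each link of which lies on a route from its source to its destination. Two players may cross a link in opposite directions, as in [1].
- Player $i$ has $N_i$ connections, each of size $\sigma_i>0$. A strategy is a nonnegative integer flow $n_i=(n_{ie})$ of value $N_i$ in $G_i$, extended by zero outside $E_i$.
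- Link $e$ has load $x_e=\sum_i\sigma_in_{ie}$ and cost $a_ex_e+b_e$ per unit of traffic, where $a_e>0$ and $b_e\ge0$.
- Player $i$ minimizes $U_i(n)=\sum_e\sigma_in_{ie}(a_ex_e+b_e)$.

Equilibria are pure, and are counted as profiles $n=(n_1,\dots,n_k)$ of link flows. An equilibrium is *strict* if every unilateral deviation increases the deviator's cost. With the other data fixed, all equilibria are strict as soon as $(b_e)$ avoids finitely many hyperplanes.

The number of independent cycles of $G_i$ is $r_i=|E_i|-|V_i|+1$. We put
$$R=\sum_i r_i,\qquad r=\max_i r_i .$$
The triangle of [1] has $k=2$, equal sizes and $r_1=r_2=1$.

A *circulation* is a signed flow that is conserved at every node. We use two standard facts.

First, fix a spanning tree of $G_i$ and call the other $r_i$ links *chords*. Arbitrary values on the chords extend uniquely to a circulation, whose entries are combinations of these values with coefficients $0,\pm1$. Hence the strategies of player $i$ fall into at most $q^{r_i}$ classes modulo an integer $q$.

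Second, say that $u$ *conforms* to $w$ if $u_ew_e>0$ whenever $u_e\neq0$. Every integer circulation is a sum of conforming circulations with entries $0,\pm1$.

If player $i$ replaces $n_i$ by $n_i+u$, its cost changes by
$$D_i(n;u)=\sum_e\sigma_iu_e\big[a_e(x_e+\sigma_in_{ie}+\sigma_iu_e)+b_e\big].\tag{1}$$
This is also the change in the usual quadratic potential (see [13] for **F2**),
$$\Phi(n)=\sum_e\Big[\frac{a_e}2\Big(x_e^2+\sum_i\sigma_i^2n_{ie}^2\Big)+b_ex_e\Big].$$
An equilibrium therefore always exists.

Our constructions use two conventions. When the $G_i$ are prescribed separately, each shared link gets its own end nodes and is attached to each user's subnetwork by two private links. This does not change $r_i$. Also, we may use zero slopes when constructing strict equilibria. Such equilibria are defined by finitely many strict inequalities, so they persist when those slopes are made slightly positive.

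## III. Upper Bounds on Arbitrary Networks (F4 framework)

### A. Uniqueness within a parity class

For two profiles $n$ and $n'$, write $w_i=n_i'-n_i$ and $W_e=\sum_i\sigma_iw_{ie}$.

**Lemma 1.** *Suppose that player $i$ plays a best response in both $n$ and $n'$. Then*
$$F_i:=\sum_ea_e\Big[\sigma_iw_{ie}W_e+\sigma_i^2|w_{ie}|(|w_{ie}|-2)\Big]\le0 .$$
*The inequality is strict if $w_i\ne0$ and $n_i$ is the only best response in $n$.*

*Proof.* Write $w_i$ as a sum of conforming circulations $u$ with entries $0,\pm1$. For each of them, $n_i+u$ and $n_i'-u$ lie coordinatewise between $n_i$ and $n_i'$, so both are strategies. By (1),
$$D_i(n;u)+D_i(n';-u)=\sum_ea_e\sigma_iu_e\,(2\sigma_iu_e-\sigma_iw_{ie}-W_e).\tag{2}$$
The left side is nonnegative, and it is positive if $n_i$ is the only best response. Over the decomposition, the $u_e$ add up to $w_{ie}$ and the $u_e^2$ add up to $|w_{ie}|$. The right sides therefore add up to $-F_i$. ∎

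**Theorem 2.** *In every game of Section II, the following hold.*

1. *Distinct strict equilibria are distinct modulo 2. There are thus at most $2^R$ strict equilibria.*
2. *If all sizes are integer multiples of $\sigma_j$, a strict equilibrium is determined by the flows $(n_i)_{i\ne j}$ modulo 2. There are thus at most $2^{R-r_j}$ strict equilibria. For equal sizes there are at most $2^{R-r}$.*
3. *Distinct equilibria, strict or not, are distinct modulo 3. There are thus at most $3^R$ equilibria.*

*Proof.* Let $n\ne n'$ be equilibria. Summing Lemma 1 over the players gives
$$\sum_iF_i=\sum_ea_ef_e\le0,\qquad f_e:=W_e^2+\sum_i\sigma_i^2|w_{ie}|(|w_{ie}|-2).\tag{3}$$
If $n$ is strict, so is the inequality, and some $f_e$ is negative. For an integer $t$, the product $|t|(|t|-2)$ is negative only when $|t|=1$. So some $w_{ie}$ is odd, which proves 1.

For 2, it suffices to show that $f_e\ge0$ whenever $w_{ie}$ is even for all $i\neq j$. If $|w_{je}|\ne1$, all terms of $f_e$ are nonnegative. If $|w_{je}|=1$, then $W_e$ is an odd multiple of $\sigma_j$, and so $f_e\ge W_e^2-\sigma_j^2\ge0$.

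For 3, suppose that every $w_{ie}$ is divisible by 3. Then every $f_e$ is nonnegative and at least one is positive, which contradicts (3). ∎

Three comments are in order.

(i) It is noted in [1] that a convex potential does not give uniqueness on a discrete strategy set. Here every equilibrium still minimizes $\Phi$ over its whole parity class. Indeed, if $n$ and $n+2u$ are profiles with $u$ integral, then
$$\Phi(n+2u)-\Phi(n)=2\sum_iD_i(n;u_i)+2\sum_ea_e\Big(\sum_i\sigma_iu_{ie}\Big)^2 .$$

(ii) A symmetry of the game fixes a strict equilibrium as soon as it fixes its parities. In the triangle of [1], a strict equilibrium is therefore symmetric exactly when the total number of rerouted connections is even.

(iii) The base 3 cannot be lowered. Take two parallel links of cost $x$, and $k$ players with two unit connections each. Let player $i$ put $1+y_i$ connections on the first link. If $\sum_iy_i=0$, moving from $y_i$ to $y_i'$ changes its cost by $2y_i'(y_i'-y_i)\ge0$. So all zero-sum vectors in $\{-1,0,1\}^k$ are equilibria, and there are at least $3^k/(2k+1)$ of them.

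### B. Case of two players

For two players with equal sizes, the base 2 remains valid in the presence of ties.

**Theorem 3.** *Two players with connections of equal size have at most $2^{r_1+r_2}$ equilibria. At most $2^{\min(r_1,r_2)}$ of them are strict.*

The second bound is part of Theorem 2. The first is proved in Appendix A. It is attained for all $r_1,r_2$: give each player one connection and a private chain of $r_i$ pairs of identical parallel links.

For $r_1=r_2=1$ we obtain at most four equilibria, of which at most two are strict. Both numbers occur in [1]. The triangle is thus extremal among all such games with two routes per player.

### C. Case of non-affine costs

Among increasing convex costs, the affine assumption cannot be relaxed.

**Proposition 4.** *Let $c$ be increasing, convex and not affine on the positive integers. There is a game with two players, unit sizes and two parallel links of cost $c$ that has at least three strict equilibria. Two of them agree modulo 2.*

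*Proof.* Choose an integer $X\ge2$ such that $d^+=c(X+1)-c(X)$ exceeds $d^-=c(X)-c(X-1)$. For $y\in\{-1,0,1\}$, let
$$n_1=(1+y,\,1-y),\qquad n_2=(X-1-y,\,X-1+y).$$
Both loads equal $X$. Suppose that a player moves one connection from a link where it has $p$ to the link where it has $q$. Since $p\le q+2$, its cost changes by
$$(q+1)d^+-(p-1)d^-\ge(q+1)(d^+-d^-)>0 .$$
Each player's cost is convex in its own split, so larger moves also increase it. The equilibria $y=\pm1$ agree modulo 2. ∎

## IV. Games with Many Equilibria

### A. Case of a common source and destination

**Theorem 5.** *Fix any acyclic network $G$ with $r$ independent cycles in which every link lies on a source-destination route, and let $G_i=G$ for all $k$ players. Over all increasing affine costs, all demands, and all sizes that are integer multiples of the smallest size, the maximum number of strict equilibria is exactly*
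$$2^{(k-1)r}.$$
*It is attained with $\sigma_i=i!$. For $k=2$ it is also attained with equal sizes.*

*Proof.* The upper bound is Theorem 2. For the lower bound, we first find a real number $\beta$ and a set $Z$ of $2^{k-1}$ vectors $z\in\prod_i\sigma_i\mathbb Z$ such that
$$|p(z)+z_i|<\sigma_i\quad\text{for all }i,\qquad\text{where } p(z)=\beta+\sum_jz_j.\tag{4}$$
For two unit sizes, take $\beta=-3/2$ and $Z=\{(1,0),(0,1)\}$.

For $\sigma_i=i!$ we use induction on $k$, maintaining also $0<p(z)<\sigma_k$. Start with $\beta=1/2$ and $Z=\{0\}$. To add player $k+1$, replace $\beta$ by $\beta+\sigma_{k+1}$, and replace each $z$ by the two vectors
$$(z_1,\dots,z_k,\,-\sigma_{k+1}),\qquad(z_1-\sigma_k,\dots,z_k-\sigma_k,\,0).$$
Write $p$ for the old value $p(z)$. Since $\sigma_{k+1}=(k+1)\sigma_k$, the new values are $p$ and $p+\sigma_k$, and both lie in $(0,\sigma_{k+1})$. The left side of (4) is unchanged for $i\le k$. For the new player it is $\sigma_{k+1}-p$ or $p+\sigma_k$, and both are below $\sigma_{k+1}$. This completes the induction.

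We now place a copy of $Z$ on each chord $e_1,\dots,e_r$ of $G$. Let $\gamma^l$ be the circulation equal to 1 on $e_l$ and to 0 on the other chords. Let $\varphi$ be an integer source-destination flow that is positive on every link, and let $K$ be a large multiple of $\sigma_k$. For $(z^1,\dots,z^r)\in Z^r$, define a profile by
$$\sigma_in_i=K\varphi+\sum_lz_i^l\gamma^l .$$
These are $2^{(k-1)r}$ distinct profiles of nonnegative integer flows, all with the same demands.

Give slope 1 to the chords and slope 0 to the tree links. For $e=(v,v')$, put $b_e=\pi(v')-\pi(v)$, and add $\beta-(k+1)K\varphi_e$ if $e$ is a chord. Here $\pi$ increases along a topological order, fast enough to make all $b_e$ nonnegative. The terms in $\pi$ cancel on circulations, so (1) becomes
$$D_i(n;u)=\sum_l\sigma_iu_{e_l}\big[p(z^l)+z_i^l+\sigma_iu_{e_l}\big].$$
By (4), every term with $u_{e_l}\ne0$ is positive. A nonzero circulation is nonzero on some chord, so all our profiles are strict equilibria. ∎

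**Example 6.** Take two parallel links of costs $x$ and $x+7$. Three players have $6$, $3$ and $1$ connections, of sizes $1$, $2$ and $6$ respectively. There are four strict equilibria. Their numbers of connections on the first link are
$$(6,2,0),\quad(5,3,0),\quad(4,1,1),\quad(3,2,1).$$

### B. Case of equal sizes and $N_i=1$

Suppose now that each of the $k$ players has two admissible routes and that all sizes are equal. With one connection per player we are in **F3**. The potential is then a quadratic function on $\{0,1\}^k$, and its strict local minima are the strict equilibria.

Spink [10, Theorem 1] proved that a real quadratic function on $\{0,1\}^k$ has at most $\binom k{\lfloor k/2\rfloor}$ strict local maxima. Applied to $-\Phi$, this bounds the number of strict equilibria. The bound is attained on two parallel links of costs $x$ and $x+(k\bmod2)$. The maximum in **F3** thus has order $2^k/\sqrt k$.

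### C. Case of equal sizes and $N_i=2$

A second connection per player removes the factor $\sqrt k$.

**Theorem 7.** *For every $k$, there is a game with $k$ players, each with two unit connections and two admissible routes, that has at least $2^{k-6}$ strict equilibria.*

The proof is in Appendix B. By Theorem 2, no game with equal sizes and two routes per player has more than $2^{k-1}$ strict equilibria, whatever the demands.

**Corollary 8.** *Fix $r_1,\dots,r_k\ge1$. Over all games with equal sizes and these numbers of independent cycles, the maximum number of strict equilibria lies between $2^{R-6r}$ and $2^{R-r}$.*

*Proof.* For $l=1,\dots,r$, take a separate copy of the game of Theorem 7 for the $k_l$ players with $r_i\ge l$. Join the subnetworks of each player in series. Strategy sets multiply and costs add, so there are at least $\prod_l2^{k_l-6}=2^{R-6r}$ strict equilibria. The upper bound is Theorem 2. ∎

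## V. Limit Case: Splittable Traffic

Allowing real flows gives the corresponding game in **F2**. Its only equilibrium $n^*$ is the minimizer of the strictly convex function $\Phi$ over real profiles.

**Theorem 9.** *Suppose that all connections have size 1 and that $r\ge1$.*

1. *Every equilibrium $n$ satisfies $\|n-n^*\|_\infty\le2\,\big(2(k+1)r\big)^R$.*
2. *For every $m\ge2$, there is a two-player game with $R=8m$ in which every equilibrium satisfies $\|n-n^*\|_\infty\ge2^m$.*

The proof is in Appendix C. If fixed traffic volumes are cut into connections of size $1/N$, part 1 applies after rescaling. All equilibrium traffic flows then converge to the splittable one at rate $O(1/N)$, uniformly over the affine costs.

## VI. Conclusions

With common increasing affine costs, the number of equilibria of a semi-splittable game is bounded in terms of the players' subnetworks alone. The reason is that each parity class holds at most one strict equilibrium, and each class modulo 3 holds at most one equilibrium. For a common network and sizes that are multiples of the smallest one, we determined the maximum number of strict equilibria exactly.

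Two gaps remain. For arbitrary real sizes on a common network, we only place this maximum between $2^{(k-1)r}$ and $2^{kr}$. For equal sizes and two routes per player, we determined its order $2^k$ but not the constant.

## Appendix

### A. Proof of Theorem 3

After rescaling, both sizes are 1. Put $h(p,q)=2p^2+pq-2|p|$. Lemma 1 says that if a player's best response changes by $p$ while the opponent's strategy changes by $q$, then $\sum_ea_eh(p_e,q_e)\le0$. We construct an injection from the equilibria into the parity classes of profiles.

*Step 1.* Let $n,n'$ be equilibria such that $w_2$ is even. We claim that on every link
$$(w_{1e},w_{2e})\in\{(0,0),\ \pm(2,-2),\ \pm(1,0)\}.\tag{5}$$
The proof of Theorem 2, part 2, gives $f_e\ge0$ for all $e$. Since $F_1,F_2\le0$, (3) forces $F_2=0$ and $f_e=0$ for all $e$.

If $w_{1e}$ is even, $f_e=0$ leaves $(0,0)$ and $\pm(2,-2)$. If $w_{1e}$ is odd, it forces $|w_{1e}|=|W_e|=1$, which leaves $\pm(1,0)$ and $\pm(1,-2)$. Now $h(w_{2e},w_{1e})$ equals 2 for $\pm(1,-2)$ and vanishes for the other pairs. So $F_2=0$ excludes $\pm(1,-2)$, which proves (5).

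*Step 2.* Fix one equilibrium $\bar n$ in each parity class that contains one. By (5), any equilibrium $n$ of that class has the form $n=\bar n+(2u,-2u)$ with $u$ integral. The midpoints $\bar n_1+u$ and $\bar n_2-u$ are strategies.

Identity (2) gives $D_1(\bar n;u)+D_1(n;-u)=0$. Both terms are nonnegative, so $\bar n_1+u$ is a best response to $\bar n_2$. In the same way, $\bar n_2-u$ is a best response to $\bar n_1$. Define
$$\psi(n)=(\bar n_1+u,\ \bar n_2)\bmod2 .$$
This map takes at most $2^{r_1+r_2}$ values.

*Step 3.* Suppose that $\psi(n)=\psi(n')$, where $n'=\bar n'+(2u',-2u')$. Put
$$w=\bar n'-\bar n,\qquad W=w_1+w_2,\qquad p=w_1+u'-u .$$
Then $w_2$ and $p$ are even, and $w$ satisfies (5). Between $\bar n$ and $\bar n'$, the two best responses found in Step 2 change by $p$ and $W-p$ respectively. Hence
$$\sum_ea_eH_e\le0,\qquad H_e:=h(p_e,w_{2e})+h(W_e-p_e,w_{1e}).$$
Since $h(-p,-q)=h(p,q)$, there are three cases to examine.

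- For $(w_{1e},w_{2e})=(0,0)$, we have $H_e=4|p_e|(|p_e|-1)$. As $p_e$ is even, this is positive unless $p_e=0$.
- For $(2,-2)$, we have $H_e=4(p_e^2-p_e-|p_e|)\ge0$, again because $p_e$ is even.
- For $(1,0)$, we have $H_e=h(p_e,0)+h(1-p_e,1)$. This equals 1 for $p_e=0$ and 3 for $p_e=2$. For every other even $p_e$, both terms are positive.

All $H_e$ must vanish, so the third case does not occur. Thus $w$ is even, and $\bar n=\bar n'$ by the choice of representatives. Every link is now in the first case, which gives $p=0$. Hence $u=u'$ and $n=n'$, so $\psi$ is injective. ∎

### B. Proof of Theorem 7

The idea is to let about $\log_2k$ groups of players each choose a sign. This multiplies the number of candidate profiles by a factor of order $k$, which pays for fixing the load of one common link.

Partition the players into groups $A_1,\dots,A_{L+1}$. For $y\in\{-1,0,1\}^k$, put
$$Q_j=\sum_{i\in A_1\cup\dots\cup A_j}y_i,\qquad S=\sum_{i=1}^ky_i .$$
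Call $y$ *good* if $y_i\in\{0,1\}$ for $i\in A_{L+1}$, and $y_iQ_j\ge2$ whenever $j\le L$, $i\in A_j$ and $y_i\ne0$.

**Lemma 10.** *For each integer $z$, there is a game with two unit connections and two routes per player in which the good vectors with $S=z$ give distinct strict equilibria.*

*Proof.* Let $\eta>0$ be small. Create a common link of slope 1, used by all players. For each $j\le L+1$ and each $i\in A_j$, create a link $\ell_i$ of slope $\eta^{L+2-j}$. Its users are $i$ and all players of $A_{j+1}\cup\dots\cup A_{L+1}$.

The first route of a player passes through all links of which it is a user, joined by private links of slope 0. Its second route is one private link of slope 0. The vector $y$ represents the profile in which player $i$ puts $1+y_i$ connections on its first route.

Let $Y_e$ be the sum of the $y_i$ over the users of $e$. With sums taken over the first route of $i$, put
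$$\alpha_i=\sum_ea_e\ge1,\qquad g_i=\sum_ea_eY_e-\tau_i .$$
For any prescribed real $\tau_i$, we can choose nonnegative constants $b_e$ on the private links of $i$ so that, by (1), a move from $y_i$ to $y_i'$ changes its cost by
$$(y_i'-y_i)(g_i+\alpha_iy_i').$$
If $|g_i|<1$, every move to $y_i'=\pm1$ increases the cost. A move to $y_i'=0$ changes it by $-y_ig_i$. It therefore suffices to have $|g_i|<1$ for all $i$, and $y_ig_i<0$ whenever $y_i\ne0$.

Let $y$ be good with $S=z$. Apart from the common link and $\ell_i$, every link used by $i$ has slope at most $\eta$ times that of $\ell_i$. For $i\in A_j$ with $j\le L$, we have $Y_{\ell_i}=z-Q_j+y_i$. Choosing $\tau_i=z+\eta^{L+2-j}z$ gives
$$g_i=\eta^{L+2-j}\big(y_i-Q_j+O(\eta)\big).$$
For $i\in A_{L+1}$, choosing $\tau_i=z+2\eta$ gives
$$g_i=\eta\big(y_i-2+O(\eta)\big).$$
The implied constants depend only on $k$. Since $y$ is good, both required inequalities hold for small $\eta$. ∎

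It remains to choose the groups and $z$ so that at least $2^{k-6}$ good vectors have $S=z$. If $k<2048$, take $L=0$ and $z=\lfloor k/2\rfloor$. The number of such vectors is
$$\binom k{\lfloor k/2\rfloor}\ge\frac{2^k}{\sqrt{2k+2}}\ge2^{k-6}.$$

Now let $k\ge2048$. Choose $L$ so that $\nu=2^{L+4}$ satisfies $\nu\le k<2\nu$. Take $|A_j|=2^{j+3}$ for $j\le L$, and put the remaining players in $A_{L+1}$.

Choose independent uniform bits $\varepsilon_1,\dots,\varepsilon_k\in\{0,1\}$ and signs $s_1,\dots,s_L\in\{\pm1\}$, and set $s_{L+1}=1$. For $i\in A_j$, put
$$y_i=s_j\varepsilon_i=\frac{s_j}2+\xi_i .$$
The $\xi_i$ are independent, uniform on $\{\pm\frac12\}$, and independent of the signs. If $s_jQ_j\ge2$ for every $j\le L$, then $y$ is good. In that case $y$ also determines the random choices, since $\varepsilon_i=|y_i|$ and $s_j$ is the sign of $Q_j$.

For $j\le L$ we have
$$s_jQ_j=8\Big(2^{j-1}+\sum_{l<j}2^{l-1}s_js_l\Big)+X=8(2t+1)+X,$$
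where $X=s_j\sum_{i\in A_1\cup\dots\cup A_j}\xi_i$. Here $t$ is uniform on $\{0,\dots,2^{j-1}-1\}$ and independent of $X$. The variable $X$ is symmetric with variance less than $2^{j+2}$, so $\mathbb E\max(-X,0)\le2^{j/2}$.

The event $s_jQ_j\le1$ means $16t+7\le-X$. At most $\max(-X,0)/7$ nonnegative integers $t$ satisfy this. Hence
$$\sum_{j=1}^L\Pr(s_jQ_j\le1)\le\sum_{j\ge1}2^{1-j}\,\frac{2^{j/2}}7=\frac27(1+\sqrt2)<0.69 .$$

Next,
$$S=\frac{|A_{L+1}|}2+\sum_{l\le L}2^{l+2}s_l+\sum_{i=1}^k\xi_i .$$
The middle sum is at most $\nu/2-8$ in absolute value. By Hoeffding's inequality,
$$\Pr\Big(\Big|\sum_i\xi_i\Big|>\frac\nu{16}\Big)\le2e^{-2(\nu/16)^2/k}\le2e^{-\nu/256}\le2e^{-8}<0.01 .$$

So for more than $0.3\cdot2^{k+L}$ of the random choices, all inequalities $s_jQ_j\ge2$ hold and $S$ lies in a fixed interval containing at most $9\nu/8=18\cdot2^L$ integers. These choices give distinct good vectors. Some value $z$ is therefore the sum of at least $2^k/60>2^{k-6}$ good vectors, and Lemma 10 completes the proof. ∎

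### C. Proof of Theorem 9

Put $\delta=n-n^*$ and $\Delta_e=\sum_i\delta_{ie}$.

*Part 1.* Let $\gamma$ be a circulation of $G_i$ with entries $0,\pm1$ that conforms to $\delta_i$. If $\gamma_e=1$ then $n_{ie}\ge1$, and if $\gamma_e=-1$ then $n^*_{ie}>0$. So $n_i-\gamma$ is a strategy, and $\gamma$ is a feasible direction at $n_i^*$. The two equilibrium conditions give
$$D_i(n;-\gamma)\ge0,\qquad\sum_e\gamma_e\big[a_e(x_e^*+n^*_{ie})+b_e\big]\ge0 .$$
We add them and sum over a conforming decomposition. For every integer circulation $u_i$ conforming to $\delta_i$, this yields
$$\sum_ea_eu_{ie}(\Delta_e+\delta_{ie})\le\sum_ea_e|u_{ie}|.\tag{6}$$

Suppose that $\rho=\|\delta\|_\infty>0$, and let $M=2(k+1)r$. By Dirichlet's simultaneous approximation theorem, there is an integer $q$ with $1\le q\le M^R$ such that each of the $R$ chord coordinates of $q\delta/\rho$ is within $1/M$ of an integer. Let $u_1,\dots,u_k$ be the integer circulations with these chord values, and put $\lambda=q/\rho$. Then
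$$\|\lambda\delta-u\|_\infty\le\frac rM=\frac1{2(k+1)} .$$
Each $u_i$ therefore conforms to $\delta_i$. Also $u\ne0$, because $\|\lambda\delta\|_\infty=q\ge1$. On every link,
$$\lambda\sum_iu_{ie}(\Delta_e+\delta_{ie})\ge\Big(\sum_iu_{ie}\Big)^2+\sum_iu_{ie}^2-\frac12\sum_i|u_{ie}|\ge\frac12\sum_i|u_{ie}| .$$
Multiply by $a_e$, sum over the links, and compare with the sum of (6) over the players. This gives $\lambda\ge1/2$, and so $\rho=q/\lambda\le2M^R$.

*Part 2.* Take disjoint sets $B_1,\dots,B_m$ of eight links each, and let $B_{m+1}$ be empty. Stage $j$ consists of two branches in parallel. One is a private bypass link. The other consists of the links of $B_j$ in parallel, followed by the links of $B_{j+1}$ in series. Each link of these sets is attached by private links, as in Section II.

Player 1 crosses the odd stages in series and player 2 crosses the even ones. Each stage has eight independent cycles, so $R=8m$. Links of $B_j$ have slope $\eta^j$, and all other links have slope $\eta^{m+1}$.

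Let $K$ be an integer larger than the bound of part 1, and let $N_1=N_2=16K$. Each of the nine paths through a stage has a private link of its own. We choose nonnegative constants on these links to equalize the nine marginal costs at the profile where the owner of each stage $j$ sends $K+\frac13$ through each link of $B_j$. This profile is then $n^*$, and its entries on each $G_i$ are at least $K$.

Let $n$ be any equilibrium. By part 1, each $n_i$ is positive on all links of $G_i$, and $\delta$ is bounded independently of $\eta$. For $e\in B_j$, let $d_e$ be the entry of $\delta$ that belongs to the owner of stage $j$. Put $T_j=\sum_{e\in B_j}d_e$ and $T_0=0$. The other player's entry on $e$ is $T_{j-1}$.

The owner can move one connection in either direction between the bypass and the path through $e$. Neither move is profitable, and the two marginal costs agree at $n^*$. Dividing (1) by $\eta^j$ gives
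$$|2d_e+T_{j-1}|\le1+O(\eta)\le\frac54$$
for small $\eta$.

For $j=1$ we have $d_e\in\mathbb Z-\frac13$, so $d_e=-\frac13$ and $|T_1|=\frac83$. For $j\ge2$, summing over $B_j$ gives $|T_j+4T_{j-1}|\le5$. By induction,
$$|T_j|\ge4|T_{j-1}|-5\ge2|T_{j-1}| .$$
Hence $|T_m|\ge2^m$. The entry of $\delta$ on the bypass of stage $m$ is $-T_m$, which completes the proof. ∎
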